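# Gradient-Free Test-Time Guidance with Sublinearly Many Reward Queries via Random Source Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free guidance of a generative model faces two kinds of cost. Best-of-$N$ sampling is insensitive to the source dimension $d$, but its budget $N$ is exponential in the KL divergence of the guided law from the prior. General samplers for nonsmooth log-concave laws avoid that exponential but use at least $d^2$ queries. We show that every reward that is concave in source space can be sampled with $\sqrt d\cdot\mathrm{poly}(\mathrm{KL},\log(d/\varepsilon))$ queries, with only polylogarithmic dependence on its scale. In particular, a Gaussian can be conditioned on any convex set of measure $1/N$, given a small interior ball, with $\sqrt d\cdot\mathrm{polylog}(Nd/\varepsilon)$ membership queries. The proof rests on a dimension reduction valid for every generator and every reward. Moves in random subspaces of polylogarithmic dimension mix as fast as exact full-dimensional proximal steps. We also show that $\Theta(\log^2N)$ source directions are sufficient, and in the worst case necessary, for guidance. Source parallel tempering, in contrast, can need $N^{1/6}$ queries for a concave reward in two dimensions.

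## 1. Introduction

A pretrained generative model is a map $T$ that sends Gaussian noise $z\sim q=\mathcal N(0,I_d)$ to a data law $p$. Test-time guidance asks for samples from $\tilde p\propto p\,e^{\beta R}$, where $R$ is a reward. It suffices to sample

$$\tilde q=fq,\qquad f=\frac{e^{F}}{\mathbb E_qe^{F}},\qquad F=\beta R\circ T,\tag{1}$$

and apply $T$, which cannot increase total variation (TV) error. When $R$ is not differentiable, the natural cost is the number of evaluations of $F$.

We measure the strength of guidance by a known number $N\ge\max\{4,\mathbb E_qf^2\}$. Importance resampling from order $N$ unguided draws gives constant accuracy. For conditioning on an event $E$, we have $\mathbb E_qf^2=1/q(E)$. The purpose of a guidance algorithm is to replace $N$ by a power of $\log N$ without paying heavily for the dimension.

Wang et al. [25] pursue this goal with *Source Parallel Tempering* (SPT), which combines replica exchange with preconditioned Crank–Nicolson (pCN) proposals. They prove geometric convergence, but do not quantify the rate in $N$. Samplers from convex geometry have the desired dependence on $N$, but their cost exceeds that of $d$ finite-difference gradients. This leaves a basic question.

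*Can nonsmooth guidance cost a power of $\log N$ while using fewer queries than a single finite-difference gradient?*

### 1.1. Our Contribution

We answer this question for concave $F$ with *Source Subspace Annealing* (SSA). The table concerns conditioning on a convex set of measure at least $1/N$.

| Method | Additional input | Queries |
|---|---|---|
| Best-of-$N$ | None | $\tilde O(N)$ |
| Convex-body samplers [5; 17] | Unit interior ball, warm start | $\tilde O(d^2)$ |
| Annealed sampler [15] | Unit interior ball | $\tilde O(d^{5/2})$ |
| **SSA** | Interior ball of radius $1/\mathrm{poly}(Nd)$ | $\sqrt d\cdot\mathrm{polylog}(Nd)$ |

Theorem 4.2 gives this bound for general concave rewards, from a cold start and to high accuracy. The cost is $d^{1/2+o(1)}$ when $\log N$ and the logarithms of the other parameters are $d^{o(1)}$. The method also estimates Gaussian volumes to relative error (Corollary 4.3).

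Two supporting results need no concavity or continuity. First, the number of source directions required for guidance is $\Theta(\log^2N)$ in the worst case (Section 3). Second, a chain that moves in random affine subspaces of polylogarithmic dimension mixes at a rate governed by its step size and the target's Poincaré constant (Theorem 4.1). The second result is the main new ingredient.

### 1.2. Additional Related Works

Dimension-independent spectral gaps for pCN were proved in [10], with explicit rates for smooth likelihoods in [1]. For concave $L$-Lipschitz rewards, $\tilde O(L^2)$ value queries suffice [9]. Without concavity, the optimal cost is of order $Le^{L^2/8}$ [6]. Our dependence on $L$ is polylogarithmic, which is what permits hard constraints. The $d^{o(1)}$ bound of [23] requires exact gradients and a well-conditioned Hessian.

Klartag and Regev [14] used hypercontractivity to show that random subspheres approximately preserve the measure of small sets. Ghazi, Kamath and Raghavendra [8] used the substitution $z=Gb$, with $G$ Gaussian and $b$ a unit vector, to reduce the dimension of polynomials. Theorem 3.1 and Lemma A.4 are short adaptations of these ideas.

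Our kernel is related to elliptical slice sampling [19], and we analyze it by comparison with the proximal sampler [16; 4]. Such comparisons through weak Poincaré inequalities follow [2]. The exponent $1/2$ is suggested by the square of the maximal Gaussian surface area, $d^{1/4}$, of a convex set [3; 20]. That bound alone does not control thin sets, and we do not use it.

### 1.3. Organization

Section 2 recalls SPT. Section 3 treats arbitrary rewards. Section 4 presents SSA and its guarantees, and Section 5 separates it from SPT. All proofs are in Appendix A.

## 2. Background: Source-Space Guidance

SPT starts its particles independently from $q$ and assigns them inverse temperatures $\lambda\in[0,1]$. A particle at $z$ proposes

$$\tilde z=\cos\theta\,z+\sin\theta\,\xi,\qquad \xi\sim q,\quad\theta\in(0,\pi/2],\tag{2}$$

and accepts with probability $\min\{1,e^{\lambda(F(\tilde z)-F(z))}\}$. Particles then exchange temperatures.

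Proposal (2) travels a distance of about $\theta\sqrt d$ while preserving $q$. However, it is isotropic, so one narrow direction of the target forces small steps in all directions. We keep the long steps but take them in several random directions at once. A low-dimensional sampler can then find combinations that respect the narrow directions.

A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants. We allow $F=-\infty$ unless stated otherwise.

## 3. Source Dimension Reduction

### 3.1. Few Directions Suffice

Let $G$ be a $d\times m$ Gaussian matrix. For each unit vector $b$, the point $Gb$ has law $q$. We can therefore try to guide $b$ in place of $z$.

**Theorem 3.1.** *Let $F$ be arbitrary and $m\ge\log^2N$. Draw $G$, then draw $b\in S^{m-1}$ with density proportional to $e^{F(Gb)}$, choosing $b$ arbitrarily if this function has integral zero. Then*

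$$\mathrm{TV}(\mathrm{Law}(Gb),\tilde q)\le C\frac{\log N}{\sqrt m}.$$

### 3.2. The Number of Directions Is Optimal

**Theorem 3.2.** *Let $N\ge C$ and $d\ge C\log^2N$. Consider a randomized adaptive algorithm whose membership queries always span at most $c\log^2N$ dimensions. There is a union $E$ of two half-spaces, with $q(E)\ge1/N$, for which its output is at TV distance at least $1/4$ from $q(\cdot\mid E)$.*

The number of queries is unrestricted here. With too few directions, an algorithm cannot learn the relative weights of two modes.

## 4. Source Subspace Annealing

Theorem 3.1 is not yet an efficient algorithm, because restricting a concave reward to a sphere destroys concavity. We replace the sphere by a small flat ball and iterate.

### 4.1. Algorithm

Fix a dimension $m$ and a step size $h\in(0,1/2]$.

**1. Temperature Ladder.** Set $\pi_0=q$ and $\pi_j\propto qe^{\lambda_jF}$, where $\lambda_j=2^{j-K}$ for $1\le j\le K$. Start from $z\sim q$. At each rung $j=1,\dots,K$, repeat the next two steps $t$ times.

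**2. Random Subspace.** Draw $a$ uniformly from the unit ball $B^m\subset\mathbb R^m$, and put $s=h|a|^2$. Draw

$$y\sim\mathcal N\big((1-s)z,\ s(1-s)I_d\big).$$

Then draw a $d\times m$ Gaussian matrix $G$ conditioned on the linear constraint $z=y+\sqrt h\,Ga$.

**3. Local Resampling.** Draw $a'\in B^m$ with density proportional to

$$\omega_y(|a'|)\,\exp\big(\lambda_jF(y+\sqrt h\,Ga')\big),\qquad \omega_y(r)=\mathcal N\big(y;0,(1-hr^2)I_d\big).\tag{3}$$

Replace $z$ by $y+\sqrt h\,Ga'$.

**4. Final Transport.** After the last rung, return $T(z)$.

*Rationale:* Steps 2 and 3 form a Gibbs update, so they preserve $\pi_j$ exactly. For concave $F$, the second factor of (3) is log-concave. The first factor typically varies by only a constant when $h$ is slightly below $d^{-1/2}$. Each update is then a convex sampling problem in dimension $m$.

### 4.2. Theoretical Analysis of SSA

**Theorem 4.1** (Informal). *Let $F$ be arbitrary, and suppose $\tilde q$ has Poincaré constant at most $C_P\ge1$. With $m$ polylogarithmic, Steps 2 and 3 reach TV error $\varepsilon$ in $O(C_Ph^{-1}\log(N/\varepsilon))$ iterations, from any start with $1+\chi^2\le N$.*

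**Theorem 4.2** (Informal). *Let $F$ be concave, with $|F(z)|\le L(1+|z|^2)$. Given $L$ and a bound $\kappa\ge\mathrm{KL}(\tilde q\|q)$, SSA samples $\tilde p$ to TV error $\varepsilon$ using*

$$\sqrt d\cdot\big(\kappa+\log(2Ld/\varepsilon)\big)^{C}$$

*evaluations of $F$.*

**Corollary 4.3** (Binary rewards). *Let $E$ be closed and convex, with $q(E)\ge1/N$. Suppose we are given $L\ge1$ and $z_0$ such that $|z_0|\le L$ and $B(z_0,1/L)\subset E$. Put $\ell=\log(NLd/\varepsilon)$, where $0<\varepsilon<1/2$. Then:*

1. *$\sqrt d\,\ell^C$ membership queries suffice to sample $q(\cdot\mid E)$ to TV error $\varepsilon$.*
2. *$\sqrt d\,\ell^C\varepsilon^{-2}$ membership queries suffice to estimate $q(E)$ within a factor $1\pm\varepsilon$, with probability at least $0.9$.*

For a nonlinear generator, concavity of $R$ does not imply concavity of $F$. The result still applies to the last step of any model of the form $X=W+\sigma Z$, with $Z\sim q$ independent of $W$. The *split Gibbs sampler* [24] alternates a reward-free denoising draw of $W$ given $X$ with a draw of $X$ from the tilt of $\mathcal N(W,\sigma^2I)$.

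**Corollary 4.4** (Informal). *Let $R$ be concave in data space, and suppose the ideal split Gibbs sampler has relaxation time at most $\tau$ at every temperature. Given a denoising sampler, guidance needs only $\tau\sqrt d$ reward queries, up to polylogarithmic factors. If $W$ is $\alpha$-strongly log-concave, one may take $\tau=1+1/(\alpha\sigma^2)$.*

## 5. Analytic Example

No tuning of SPT achieves the bound of Theorem 4.2. For $d\ge2$ and large $M$, let

$$F(z)=Mz_2-\Lambda|z_1|,\qquad\Lambda=M^2e^{M^2/4}.\tag{4}$$

The target is narrow in one coordinate and shifted in another. Direct integration allows $N=CM^2e^{5M^2/4}$.

**Proposition 5.1.** *Run SPT on (4) with any temperatures, angles and exchange rule, possibly adapted to the past. If the initial particles and proposals number at most $Q$ in total, the output has TV error at least $1/2-6Qe^{-M^2/4}$.*

Thus SPT needs at least $N^{1/6}$ queries to reach error $1/4$. For $d=2$, SSA needs $\mathrm{polylog}\,N$.

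## 6. Concluding Remarks

A Gaussian source lets guidance proceed through subproblems whose dimension depends essentially on the strength of the reward. For concave rewards these subproblems can be kept convex, and the total query cost is sublinear in $d$ when the guidance is moderate.

There are three limitations. The power of $\log N$ is large and has not been optimized. For nonconcave rewards, the low-dimensional subproblems can still be hard. Finally, we do not prove that the exponent $1/2$ in Theorem 4.2 is optimal.

# A. Proofs and Theoretical Analysis

## A.1. Preliminaries

Besides standard facts about Gaussian and log-concave laws, we use three published results. Norms are with respect to $q$ unless indicated otherwise.

**Fact A.1** (Hypercontractivity [21]). If $z,z'$ are standard Gaussian vectors with correlation $\rho\in[0,1]$, then $\mathbb Eu(z)u(z')\le\|u\|_{1+\rho}^2$.

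**Fact A.2** (Proximal sampler [4]). Suppose $\mathrm{Var}_\pi\phi\le C_P\mathbb E_\pi|\nabla\phi|^2$ for smooth $\phi$. For independent $X\sim\pi$ and $\xi\sim q$, and every $\phi\in L^2(\pi)$,

$$\mathbb E\,\mathrm{Var}\big(\phi(X)\mid X+\sqrt\eta\,\xi\big)\ge\frac{\eta}{C_P+\eta}\mathrm{Var}_\pi\phi .$$

This is the spectral-gap form of the $\chi^2$ contraction proved there.

**Fact A.3** (Convex sampling [18; 12]). Let a convex body in $\mathbb R^n$ have diameter at most $D$ and contain a known unit ball. The density proportional to $e^{-x_n}$ on it can be sampled to TV error $\zeta$ with $\mathrm{poly}(n,\log(D/\zeta))$ membership queries and arithmetic operations.

For a $d\times m$ matrix $G$, write $\mathcal A_Gu=\mathbb E_b\,u(Gb)$, with $b$ uniform on $S^{m-1}$.

**Lemma A.4.** *Suppose $k\ge1$, $\|u\|_1\le A$, $\|u\|_2^2\le e^kA^2$ and $m\ge k^2$. For Gaussian $G$,*

$$\mathbb E\,\mathcal A_Gu=\mathbb E_qu,\qquad\mathrm{Var}(\mathcal A_Gu)\le C_0k^2A^2/m,$$

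*where $C_0\ge1$ is absolute.*

*Proof.* The mean follows from $Gb\sim q$. At correlation $\rho$, the Hermite expansion gives $\Gamma(\rho):=\mathbb Eu(z)u(z')=\sum_iw_i\rho^i$, with $w_i\ge0$. Fact A.1 and interpolation between $L^1$ and $L^2$ give

$$\Gamma(\rho)\le A^2e^{2k\rho}\qquad(0\le\rho\le1).$$

For independent uniform $b,b'$, the correlation $\rho=\langle b,b'\rangle$ is symmetric. Hence

$$\mathrm{Var}(\mathcal A_Gu)=\mathbb E\sum_{i\ge2\text{ even}}w_i\rho^i.$$

The sum is at most $(k\rho)^2\Gamma(1/k)$ if $|\rho|\le1/k$, and at most $\Gamma(|\rho|)$ otherwise. In both cases it is at most $e^2A^2(k\rho)^2e^{2k|\rho|}$. Now apply Cauchy–Schwarz, using $\mathbb E\rho^4\le3/m^2$ and $\mathbb Ee^{4k|\rho|}\le2e^{8k^2/m}$. $\square$

**Lemma A.5.** *If $F$ is finite and concave, then $\log\mathbb E_qf^2\le6\,\mathrm{KL}(\tilde q\|q)+5$.*

*Proof.* We use the one-dimensional reduction familiar from [13]. By Ehrhard's inequality [7], $H(t)=\Phi^{-1}(q(\log f\ge t))$ is concave. The function $\varphi(x)=\sup\{t:H(t)+x\ge0\}$ is therefore concave, and $\varphi(\xi)$, for $\xi\sim\mathcal N(0,1)$, has the law of $\log f$ under $q$.

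Let $\nu=e^\varphi\mathcal N(0,1)$, with mode $x_*$ and mean $\bar x$. The divergence is $\kappa=\mathbb E_\nu\varphi$, and $\mathbb E_qf^2=\mathbb E_\nu e^\varphi$. Since $\nu$ is 1-strongly log-concave, it is 1-sub-Gaussian and $|\bar x-x_*|\le1$. Also $\bar x^2\le2\kappa$, by Talagrand's inequality.

At the mode, $\varphi(x)\le\varphi(x_*)+x_*(x-x_*)$. Thus

$$\log\mathbb E_\nu e^\varphi\le\varphi(x_*)+|x_*|+x_*^2/2.$$

A one-dimensional log-concave density satisfies $\mathbb E_\nu\log\nu\ge\log\nu(x_*)-1$. This gives $\varphi(x_*)\le\kappa+1+x_*^2/2$. Substituting $|x_*|\le1+\sqrt{2\kappa}$ proves the claim. $\square$

## A.2. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Put $Z_G=\mathcal A_Gf$. Reweight the independent pair $(G,b)$ by $f(Gb)$. Under this new law, $Gb\sim\tilde q$, the law of $G$ is reweighted by $Z_G$, and $b$ given $G$ is drawn as in the theorem. The TV error is therefore at most $\frac12\mathbb E|Z_G-1|$. Apply Lemma A.4 with $A=1$ and $k=\log N$. $\square$

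*Proof of Theorem 3.2.* Let $t=\sqrt{\log N}$. Consider two hypotheses: $(t_1,t_2)=(t,t+5/t)$, and the same pair reversed. Draw independent $u_i\sim\mathcal N(0,I_d/(dt_i^2))$. Put $H_i=\{z:\langle u_i,z\rangle\ge1\}$ and $E=H_1\cup H_2$.

Since $d\ge Ct^4$, with probability at least $0.99$ both distances $1/|u_i|$ lie within $1/(2t)$ of $t_i$. Then $q(E)\ge1/N$. The Gaussian tail bound $\bar\Phi(x+v)\le e^{-xv}\bar\Phi(x)$ shows that the smaller half-space has at most $e^{-3}$ times the mass of the larger. So $q(H_1\mid E)$ is at least $0.95$ under the first hypothesis and at most $0.05$ under the second. An algorithm with error below $1/4$ would output a point of $H_1$ with probability at least $0.69$ and at most $0.31$, respectively.

Suppose the queries span at most $m$ dimensions. Apply Gram–Schmidt to the queries and then the output, padding to $m+1$ directions. Reveal the coordinates of $u_1,u_2$ along each direction as it appears. By rotational invariance, these are independent $\mathcal N(0,1/(dt_i^2))$ variables, independent of the algorithm's seed.

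The seed and these coordinates determine all answers, and whether the output lies in $H_1$. The KL divergence between their laws under the two hypotheses is at most $C(m+1)/t^4$. Pinsker's inequality forces $m\ge c't^4$. $\square$

## A.3. Formal Version of Theorem 4.1

Define a reference law $\mathbb P$ as follows. Draw $a$ uniformly from $B^m$, put $r=|a|$, and draw $y\sim\mathcal N(0,(1-hr^2)I)$. Independently draw a Gaussian matrix $G$, and set

$$z=y+\sqrt h\,Ga.$$

Then $z\sim q$, independently of $a$. Let $\tilde{\mathbb P}=f(z)\mathbb P$. Under this law, $z\sim\tilde q$, still independently of $a$.

At temperature 1, Step 2 draws $(y,G)$ given $z$, and Step 3 redraws $z$ given $(y,G)$, both under $\tilde{\mathbb P}$. The resulting kernel $P$ is thus self-adjoint on $L^2(\tilde q)$ and satisfies $0\le P\le I$. Its Dirichlet form is

$$\mathcal E(\phi)=\tilde{\mathbb E}\,\widetilde{\mathrm{Var}}\big(\phi(z)\mid y,G\big).$$

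The key lemma says that revealing $G$ loses little conditional variance, even though it confines $z$ to $m$ dimensions.

**Lemma A.6.** *Let $0<\delta<1/4$, and set*

$$k=\log(N/\delta^2),\quad m_0=\lceil8C_0k^2\rceil,\quad n=\lceil16\log(1/\delta)\rceil,\quad m=nm_0.$$

*For every measurable $\phi:\mathbb R^d\to[0,1]$,*

$$\mathcal E(\phi)\ge\tfrac12\tilde{\mathbb E}\,\widetilde{\mathrm{Var}}\big(\phi(z)\mid y\big)-2\delta.$$

*Proof.* **Truncation.** Let $g=\min\{f,N/\delta\}$, so that $\|f-g\|_1\le\delta$. For a weight $w$ and a random variable $Y$, define

$$D_w(Y)=\min_c\mathbb E\big[w(z)(\phi(z)-c(Y))^2\big],$$

where $c$ takes values in $[0,1]$. Then $D_g\le D_f\le D_g+\delta$. The two conditional variances in the lemma are $D_f(y,G)$ and $D_f(y)$.

Define

$$\mu=\mathbb E[g\mid y],\qquad\psi=\phi-\mathbb E[g\phi\mid y]/\mu,\qquad v=\mathbb E[g\psi^2\mid y],$$

$$Z=\mathbb E[g\mid y,G],\qquad S=\mathbb E[g\psi\mid y,G],$$

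with $0/0=0$. We have $|S|\le Z$ and $\mathbb E[S\mid y]=0$. Minimizing the quadratics gives

$$D_g(y)=\mathbb Ev,\qquad D_g(y,G)=\mathbb E[v-S^2/Z].\tag{5}$$

If $\mu<\delta$, then $\mathbb E[S^2/Z\mid y]\le\mu<\delta$. In the next two steps, fix $y$ with $\mu\ge\delta$.

**The numerator is small.** Let $\rho_y$ be the law of $r$ given $y$ under $\mathbb P$. Write $g_r(w)=g(y+\sqrt h\,rw)$, define $\psi_r$ likewise, and put

$$\mu_r=\mathbb E_qg_r,\qquad v_r=\mathbb E_qg_r\psi_r^2.$$

The direction of $a$ is uniform and independent of $(r,y,G)$, and $G$ is independent of $(r,y)$. Hence

$$Z=\int\mathcal A_G(g_r)\,\rho_y(dr),\qquad S=\int\mathcal A_G(g_r\psi_r)\,\rho_y(dr).$$

We have $\|g_r\psi_r\|_1^2\le\mu_rv_r$ and $\|g_r\psi_r\|_2^2\le(N/\delta)v_r$. So Lemma A.4 applies with $A^2=(\mu_r+\delta)v_r$. Minkowski's inequality for the centered variables, followed by Cauchy–Schwarz in $r$, gives

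$$\mathbb E[S^2\mid y]\le\frac{C_0k^2}{m}(\mu+\delta)v\le\frac{\mu v}{4}.\tag{6}$$

**The denominator is rarely small.** We use Hoeffding's averaging device [11]. For an orthogonal $m\times m$ matrix $O$, split $GO$ into $n$ blocks $G_1,\dots,G_n$, each with $m_0$ columns. Put

$$Z_i=\int\mathcal A_{G_i}(g_r)\,\rho_y(dr).$$

For fixed $O$, these are independent nonnegative variables with mean $\mu$. Lemma A.4 with $A=\mu_r+\delta$, and Minkowski's inequality, give $\mathrm{Var}\,Z_i\le(\mu+\delta)^2/8\le\mu^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb Ee^{-Z_i/(4\mu)}\le e^{-3/16}.$$

Averaging $n^{-1}\sum_iZ_i$ over Haar-distributed $O$ gives exactly $Z$. Jensen's inequality therefore yields $\mathbb E[e^{-nZ/(4\mu)}\mid y]\le e^{-3n/16}$. By Markov's inequality,

$$\mathbb P(Z<\mu/2\mid y)\le e^{-n/16}\le\delta.\tag{7}$$

**Conclusion.** By (6), (7) and $S^2/Z\le Z$,

$$\mathbb E[S^2/Z\mid y]\le v/2+\mu\delta/2\qquad\text{when }\mu\ge\delta.$$

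Since $\mathbb E\mu\le1$, equation (5) gives $D_g(y,G)\ge D_g(y)/2-3\delta/2$. Undoing the truncation costs another $\delta/2$. $\square$

**Theorem A.7.** *Suppose $\tilde q$ has Poincaré constant at most $C_P\ge1$. Let the initial law have density $u$ with respect to $\tilde q$, with $\mathbb E_{\tilde q}u^2\le N$. For $0<\varepsilon<1$, set*

$$\gamma=\frac{h}{4C_P},\qquad\delta=\frac{\gamma\varepsilon^4}{16N^2},$$

*and choose $m=O(\log^3(NC_P/(h\varepsilon)))$ as in Lemma A.6. After $t\ge\gamma^{-1}\log(8N^2/\varepsilon^4)$ steps, the TV error is at most $\varepsilon$.*

*Proof.* Given $r$, the vector $y/(1-hr^2)$ is $z$ plus independent Gaussian noise of variance $\eta=hr^2/(1-hr^2)$. Moreover, $\eta/(C_P+\eta)\ge hr^2/C_P$ and $\mathbb Er^2\ge1/2$. Conditioning also on $r$ can only reduce the expected conditional variance. So Fact A.2 and Lemma A.6 give

$$\mathcal E(\phi)\ge\gamma\,\mathrm{Var}_{\tilde q}\phi-2\delta\qquad(0\le\phi\le1).$$

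Since $P^2\le P$, we have $\mathrm{Var}(P\phi)\le\mathrm{Var}\,\phi-\mathcal E(\phi)$. The kernel preserves the range $[0,1]$, so iteration gives

$$\mathrm{Var}(P^t\phi)\le e^{-\gamma t}+2\delta/\gamma\le\varepsilon^4/(4N^2).$$

Take $B=2N/\varepsilon$ and $\phi=\min\{u/B,1\}$. Then $\|u-B\phi\|_{L^1(\tilde q)}\le\varepsilon/2$. By reversibility, the density at time $t$ is $P^tu$, and

$$\|P^tu-1\|_{L^1(\tilde q)}\le\varepsilon+B\sqrt{\mathrm{Var}(P^t\phi)}\le2\varepsilon.\qquad\square$$

## A.4. Formal Version of Theorem 4.2

**Theorem A.8.** *Let $F:\mathbb R^d\to\mathbb R$ be concave, with $|F(z)|\le L(1+|z|^2)$ and $\mathbb E_qf^2\le N$, where $L\ge1$ and $N\ge4$ are known. Let $0<\varepsilon<1$ and $\ell=\log(NLd/\varepsilon)$. SSA can be implemented to sample $\tilde q$ within TV error $\varepsilon$ using at most $\sqrt d\,\ell^C$ queries of the form "is $F(z)\ge v$?".*

By Lemma A.5, one may take $N=e^{6\kappa+5}$, which gives Theorem 4.2.

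*Proof.* Set $K=1+\lceil\log_2(8Ld)\rceil$ and $h=1/(2\ell\sqrt d)$.

**The ladder.** Let $\mathcal Z(\lambda)=\mathbb E_qe^{\lambda F}$ and $f_j=d\pi_j/dq$. Convexity of $\log\mathcal Z$ makes $\mathcal Z(2\lambda)/\mathcal Z(\lambda)^2$ nondecreasing. Hence $\mathbb E_qf_j^2\le N$. For $j\ge1$, we have $f_{j+1}=f_j^2/\mathbb E_qf_j^2$, so

$$\mathbb E_{\pi_{j+1}}\Big(\frac{d\pi_j}{d\pi_{j+1}}\Big)^2=\mathbb E_qf_j^2\le N.$$

For $j=0$, the left side is $\mathcal Z(\lambda_1)\mathcal Z(-\lambda_1)$. This is at most 4, because $\lambda_1\le1/(8Ld)$ gives $\mathbb E_qe^{\lambda_1|F|}\le2$.

Each $\pi_j$ is 1-strongly log-concave and so has Poincaré constant at most 1. By Theorem A.7, with $m=O(\ell^3)$ and $t=O(\sqrt d\,\ell^2)$, exact updates take $\pi_{j-1}$ to within $\varepsilon/(2K)$ of $\pi_j$.

**Typical subspaces.** Call $(y,G)$ *good* if

$$\big||y|^2-d\big|\le C_1\ell\sqrt d,\qquad\|G\|_{\mathrm{op}}\le C_1(\sqrt d+\sqrt m+\sqrt\ell).$$

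Since $hd\le\sqrt d$, Gaussian tail bounds show that the failure probability under $\mathbb P$ is some $p_0\le e^{-C_2\ell}$. We can make $C_2$ as large as needed by increasing $C_1$.

At stationarity for $\pi_j$, the failure probability is at most $\sqrt{Np_0}$, by Cauchy–Schwarz. The exact chain started from $\pi_{j-1}$ has density with squared $L^2(\pi_j)$ norm at most $N$ at all times. A second application bounds its failure probability per step by $Np_0^{1/4}$. We make this at most $\varepsilon/(4Kt)$.

**Implementing a good update.** For $v\in[1-h,1]$,

$$\partial_v\log\mathcal N(y;0,vI)=\frac{|y|^2-dv}{2v^2}.$$

On a good subspace, the oscillation of $\log\omega_y$ on $[0,1]$ is therefore at most $2h(C_1\ell\sqrt d+hd)=O(1)$. So (3) can be sampled by rejection, with constant acceptance probability, from the density proportional to $e^{-U(a)}$ on $B^m$, where

$$U(a)=-\lambda_jF(y+\sqrt h\,Ga).$$

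The function $U$ is convex, and $|U|\le B$ for a known $B=e^{O(\ell)}$. Apply Fact A.3 to

$$\{(a,v):|a|\le1,\ U(a)\le v\le B+2+\log(1/\zeta)\}.$$

This body contains the unit ball centered at $(0,B+1)$, and each membership test uses one query. Under the density proportional to $e^{-v}$, the marginal of $a$ is proportional to $e^{-U(a)}$, up to a factor in $[1-\zeta,1]$.

With $\zeta=e^{-C\ell}$ and at most $C\ell$ rejection trials, an update has error at most $\varepsilon/(4Kt)$ and costs $\mathrm{poly}(\ell)$ queries. On a bad subspace, or if every trial is rejected, leave $z$ unchanged.

**Total error.** Couple the exact and implemented chains until their first disagreement. Started from $\pi_{j-1}$, implemented stage $j$ ends within $\varepsilon/K$ of $\pi_j$. Markov kernels contract TV, so the errors of the stages add. The query count is $Kt\cdot\mathrm{poly}(\ell)\le\sqrt d\,\ell^C$. $\square$

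## A.5. Proofs of the Corollaries

*Proof of Corollary 4.3.* Put $E_s=z_0+(1+s)(E-z_0)$ and

$$F(z)=-\Lambda\inf\{s\ge0:z\in E_s\}.$$

This function is concave, vanishes on $E$, and satisfies $|F(z)|\le\Lambda L|z-z_0|$. Each threshold query to $F$ takes at most one membership query to $E$.

Comparing $q$ with the Gaussian law of $z_0+(z-z_0)/(1+s)$ in TV gives $q(E_s)-q(E)\le Cs(\sqrt d+L)$. Hence

$$0\le\mathcal Z(1)-q(E)=\int_0^\infty\Lambda e^{-\Lambda s}\big(q(E_s)-q(E)\big)\,ds\le\frac{C(\sqrt d+L)}{\Lambda}.$$

Choose $\Lambda$ to make the right side $\varepsilon/(4N)$. Then $\tilde q$ is within $\varepsilon/4$ of $q(\cdot\mid E)$, and $f\le N$. Theorem A.8 proves part 1.

For part 2, use a finer ladder of $O(\ell^2)$ temperatures from 0 to 1. Choose its first positive temperature as in Theorem A.8, and let subsequent ratios be at most $1+1/\ell$. The first ratio of partition functions is at least $1/2$. For later consecutive temperatures $\lambda<\lambda'$, Jensen's inequality gives

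$$\frac{\mathcal Z(\lambda')}{\mathcal Z(\lambda)}\ge\mathcal Z(\lambda)^{1/\ell}\ge N^{-1/\ell}\ge e^{-1}.$$

Each ratio is the mean of $e^{(\lambda'-\lambda)F}\in[0,1]$ under the law at temperature $\lambda$. One sample and one randomized threshold query produce a Bernoulli variable with that mean. Thus $\mathrm{poly}(\ell)\varepsilon^{-2}$ sufficiently accurate independent samples estimate all ratios to relative error $c\varepsilon/\ell^2$, with probability at least $0.9$. Their product estimates $\mathcal Z(1)$, and hence $q(E)$. $\square$

**Corollary A.9** (Formal version of Corollary 4.4). *Let $p$ be the law of $X=W+\sigma Z$, with $0<\sigma\le1$, $L\ge1$ and $\mathbb Ee^{|W|^2/L}\le2$. Assume access to samples from $p$ and from the law of $W$ given $X$. Let $R$ be concave, with $|\beta R(x)|\le L(1+|x|^2)$ and $\mathbb E_p(d\tilde p/dp)^2\le N$. Suppose split Gibbs has spectral gap at least $1/\tau$ for every tilt $\lambda\beta R$, $0<\lambda\le1$. Then $\tau\sqrt d\,\ell^C$ reward queries give TV error $\varepsilon$, where $\ell=\log(NLd\tau/\varepsilon)$.*

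*Proof.* Use the doubling ladder, starting below $1/(16L^2d)$. The ladder calculation in Theorem A.8 applies with $p$ in place of $q$. So $O(\tau\ell)$ exact updates suffice at each of $O(\ell)$ rungs.

At a rung with density $f$ relative to $p$, the update of $X$ given $W$ is a concave Gaussian tilt, with budget

$$N(W)=\frac{\mathbb E[f^2\mid W]}{\mathbb E[f\mid W]^2}.$$

Under the tilted law,

$$\tilde{\mathbb E}\sqrt{N(W)}=\mathbb E\sqrt{\mathbb E[f^2\mid W]}\le\sqrt N.$$

Markov's inequality and the preceding Cauchy–Schwarz argument show that $N(W)$ and $|W|^2$ are at most $e^{C\ell}$ at all updates, except with total probability $\varepsilon/4$. Implement each update with Theorem A.8 and add the errors.

For the last claim of Corollary 4.4, recall that adding $\langle v,\cdot\rangle$ to a $b$-strongly convex potential moves its law by at most $|v|/b$ in $W_1$. The two half-steps therefore have contraction factors $(1+\alpha\sigma^2)^{-1}$ and 1. For a reversible chain whose invariant law has finite variance, this factor also bounds the operator norm on mean-zero $L^2$ functions [22]. $\square$

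## A.6. Proof of Proposition 5.1

Under the target, $z_2\sim\mathcal N(M,1)$, so $\tilde q(z_2\ge M)=1/2$. Consider a modified run that omits $Mz_2$ from the pCN acceptance tests and keeps everything else. In this run, acceptance is independent of the fresh noise coordinate $\xi_2$.

Put $\Psi(x)=e^{x^2/4}$ and $s=\sin\theta$. A Gaussian integral gives

$$\mathbb E\Psi(x\cos\theta+s\xi_2)\le\Psi(x)e^{s^2(4-x^2)/8}\le\Psi(x)+2.$$

Exchanges do not change the sum of $\Psi(z_2)$ over the particles. This sum, plus twice the unused proposal budget, is thus a nonnegative supermartingale with initial mean at most $4Q$. So the modified run ever reaches $|z_2|\ge M$ with probability at most $4Qe^{-M^2/4}$.

Couple the original and modified runs until they disagree or reach that level. Before then, each proposal satisfies $|\tilde z_2-z_2|\le s(M+|\xi_2|)$. Condition on the past, on $\xi_2$, and on the uniform acceptance variable. The two tests can disagree only if $\Lambda|\tilde z_1|$ falls in a specified interval of length $M|\tilde z_2-z_2|$.

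The conditional density of $\Lambda|\tilde z_1|$ is at most $1/(\Lambda s)$. The probability of a first disagreement at any given proposal is therefore at most

$$M(M+1)/\Lambda\le2e^{-M^2/4}.$$

Consequently, the original run outputs a point with $z_2\ge M$ with probability at most $6Qe^{-M^2/4}$. $\square$
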